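# Adaptive Besov Rates for Products of Shallow Networks with a Dimension-Free Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shallow network in $d$ variables can be localized by multiplying it by one window for each coordinate. We ask how many factors are really needed. The approximants are sums of products of at most $R$ shallow networks, with $N$ ridge units in all. The targets lie in a Besov space $B^s_{\tau,q}$ strictly above the Sobolev embedding line. For $\mathrm{ReLU}^k$ with $k\ge1$ and $0<s<d(k+1)$, two factors give the rate $N^{-s/d}$ in $L^p$ whenever $1\le p=\tau\le\infty$. In the adaptive range $\tau<2$, with error in $L^2$, the same networks attain this rate if $(s/d)(1-1/R)>1/\tau-1/2$, using only $O(\log^2N)$ products. The rate fails for every locally bounded activation if $(s/d)(1-1/R+1/d)<1/\tau-1/2$. For fixed $s/d$ and $\tau$, apart from borderline values, this identifies the least number of factors in all large dimensions, and that number does not grow with $d$. We obtain the corresponding count in every $L^p$, $1\le p\le\infty$, for sufficiently large $k$. We also find the exact $L^2$ exponent near the embedding line when $R<d$, and we transfer the results to additive classes.

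**Keywords:** shallow neural networks; product networks; Besov spaces; spatial adaptivity; discrepancy; effective dimension

**MSC:** 41A25; 41A30; 41A46; 41A63; 46E35; 68T07

## 1. Introduction

A function in $B^s_{\tau,q}$ with $\tau<p$ may have its fine structure concentrated on a small set. Best $N$-term wavelet approximation finds that set and reaches the $L^p$ error $N^{-s/d}$ whenever $s/d>1/\tau-1/p$. Linear methods are slower: in $L^2$, for $1\le\tau<2$, they give only $N^{-s/d+1/\tau-1/2}$. See [1] for this theory. A ridge unit $\sigma(w\cdot x+b)$ is constant on hyperplanes, so it is badly suited to such targets when $d\ge2$. The question is how much has to be added to one hidden layer to make it spatially adaptive.

For shallow $\mathrm{ReLU}^k$ networks, the rate $N^{-s/d}$ is proved on Sobolev classes with $\tau=p\ge2$ and $s\le k+(d+1)/2$ in [2,3]. Integrability below two is studied in [4–6], and [6] exhibits an obstruction caused by the limited number of ridge directions. The difficulty of localizing with one hidden layer was already examined in [7]. Deep networks are adaptive, and the standard proofs construct a local basis one function at a time [8,9].

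Chen and Wang [10] proposed an intermediate model. They multiply a shallow network by $d$ univariate networks, add such products, and measure size by the total number of ridge units. For $\tau=p$ and $s<k+1$ they obtain the rate $N^{-s/d}$, and the rate $N^{-s/d_0}$ on additive classes of order $d_0$. Their construction realizes tensor-product B-splines, so it uses about $N$ products with one window per coordinate in each. Fewer than $d$ slabs cannot intersect in a nonempty bounded set, which suggests that the number of factors must grow with the dimension.

We show that it need not grow if the factors are allowed to be wide. Keep the size convention of [10], allow at most $R$ shallow networks in each product, and put $\alpha=s/d$. For the $L^2$ error with $\tau<2$ and $\alpha>1/\tau-1/2$, the critical number is

$$R_*=\frac{\alpha}{\alpha-1/\tau+1/2}.$$

The first result, Theorem 3, gives the rate $N^{-\alpha}$ for $\mathrm{ReLU}^k$, $k\ge1$, in every dimension when $R>R_*$ and $\alpha<k+1$. There is no logarithmic loss, and only $O(\log^2N)$ products occur. The theorem covers all $1\le p\le\infty$, and for $\tau=p$ it needs just two factors. The second result, Theorem 4, shows that the $L^2$ rate $N^{-\alpha}$ requires $1/R\le1/R_*+1/d$, for any locally bounded activation and with unrestricted weights. Corollary 1 combines the two in every $L^p$. The third result, Theorem 5, gives the exact $L^2$ exponent near the embedding line for each $R<d$. Corollary 2 replaces $d$ by $d_0$ on additive classes.

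### The New Ingredients: Fitting on Sparse Sets, a Cascade of Gates, and a Rank Obstruction

Consider $K$ bumps placed arbitrarily on a grid with $m^d$ cells. Lemma 3 shows that a shallow network with roughly $KL$ units can fit their sum very accurately on any prescribed $KL$ cells, with error $O(L^{-1/2})$ elsewhere. We use $R$ such networks at successively finer resolutions. Each must be accurate only where the preceding one is not small, so each reduces the relevant volume by a factor $L$. The cost is therefore about

$$K\,(m^d/K)^{1/R}$$

units. The cost per bump depends essentially only on the density $K/m^d$, which is why the dimension disappears from $R_*$.

Several tools are borrowed. The ridge representation is Radon inversion, as in [3,11]. Repeated thinning of a measure by partial coloring comes from [12] and was used for shallow networks in [13]. We use the coloring theorem of [14] and keep track of variances and exact interpolation conditions. The cascade resembles multilevel tables for sparse sets [15]. Earlier lower bounds for sums of ridge functions, and of functions of several linear forms, are in [16,17]. Our lower bound is a rank argument in the spirit of [18], with the trace estimate familiar from [19].

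The results have limits. Constants depend on $d$. The factors are wide multivariate networks, so the upper bounds do not apply to products of single units. In $L^2$, the window $1/R_*\le1/R\le1/R_*+1/d$ is not decided here. For $p\ne2$, the two conditions match in high dimension only when $k$ is large enough.

Section 2 contains the definitions and two quoted theorems. Section 3 contains the results and proofs. Section 4 evaluates the exponents in examples.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Throughout, $1\le p\le\infty$, $0<\tau,q\le\infty$, and

$$\alpha=\frac sd,\qquad \delta=\frac1\tau-\frac1p,\qquad \alpha>\max(\delta,0),\qquad p_-=\min(p,2),\qquad p_+=\max(p,2).\tag{1}$$

We write $t_+=\max(t,0)$ for other real quantities and use $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. Constants $c,C>0$ may depend on all fixed parameters. They never depend on the target or on the size parameters $N,m,K,L,n,W,T$.

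The activation $\sigma$ is always Borel measurable and locally bounded. The upper bounds need one more hypothesis. Let $\Lambda$ be the centered cardinal B-spline of degree $k$, so that $\widehat\Lambda(t)=(\sin\pi t/\pi t)^{k+1}$.

**Assumption 1 (Spline generator).** For some $k\ge1$ and $\nu_0\in\mathbb N$, the function $\Lambda$ is a locally uniform limit of univariate $\sigma$-networks with $\nu_0$ units.

This is a limiting version of the generator hypothesis in [10]. It holds for $\mathrm{ReLU}^k$. It also holds with $k=1$ for softplus, GELU and SiLU, since for these $\sigma(\lambda t)/\lambda\to t_+$ locally uniformly as $\lambda\to\infty$.

**Definition 1 (Product class).** Let $\mathcal N_n$ be the set of functions $\sum_{i=1}^na_i\sigma(w_i\cdot x+b_i)$ with arbitrary real parameters. Put

$$\mathcal P_N^R=\Big\{\sum_{j}\prod_{l=1}^{R_j}g_{j,l}:\ 1\le R_j\le R,\quad g_{j,l}\in\mathcal N_{n_{j,l}},\quad \sum_{j,l}n_{j,l}\le N\Big\}.$$

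Thus $\mathcal P^1_N=\mathcal N_N$, and the localized class of [10] is contained in $\mathcal P_N^{d+1}$. An element of $\mathcal P^R_N$ has at most $(d+2)N$ real parameters.

**Definition 2 (Besov classes and errors).** The space $B^s_{\tau,q}(\Omega)$ consists of the restrictions to $\Omega$ of elements of $B^s_{\tau,q}(\mathbb R^d)$, with the quotient quasi-norm. We set

$$E_N^R(f)_p=\inf_{g\in\mathcal P_N^R}\|f-g\|_{L^p(\Omega)},\qquad \mathcal E_N^R=\sup\{E_N^R(f)_p:\|f\|_{B^s_{\tau,q}(\Omega)}\le1\}.$$

**Definition 3 (Additive class).** Let $\Omega$ be a box and $1\le d_0\le d$. As in [10], $\mathcal S^s_{d_0}(\Omega)$ consists of the sums $\sum_{|I|=d_0}f_I(x_I)$ over coordinate subsets $I$, with $f_I\in B^s_{\tau,q}(\Omega_I)$. Its quasi-norm is the infimum of $\sum_I\|f_I\|_{B^s_{\tau,q}(\Omega_I)}$ over all such representations.

**Definition 4 (Sparse bump sums).** Fix $A\ge1$ and $r\in\mathbb N$. For real $m,K\ge1$, let $\mathcal F(m,K)$ consist of the functions

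$$F(x)=\sum_{z\in X}\phi_z(mx-z),$$

where $X\subset\mathbb Z^d$, $\#X\le AK$, $\operatorname{supp}\phi_z\subset[-A,A]^d$ and $\|\phi_z\|_{C^r}\le A$.

The supports have bounded overlap. Hence $\|F\|_{L^p}\le C(K/m^d)^{1/p}$.

**Remark 1 (Normalizations).** Invertible affine changes of variables preserve $\mathcal P_N^R$, so for upper bounds we take $\Omega\subset[0,1]^d$. Under Assumption 1, a sum of products of $\Lambda$-networks with $N$ units is a uniform limit on $\Omega$ of such sums with $\nu_0N$ units of $\sigma$. In the upper bounds we therefore take $\sigma=\Lambda$.

The first quoted result follows from the characterization of Besov spaces by Daubechies wavelets [20] (Thm 1.20), after grouping the wavelets with the same scale and position.

**Theorem 1 (Wavelet decomposition).** Assume (1). For every $r$ there is an $A$ such that each $f$ in the unit ball of $B^s_{\tau,q}(\Omega)$ has an expansion

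$$f=\sum_{j\ge0}\sum_{z\in X_j}\phi_{j,z}(2^j\cdot-z)\quad\text{in }L^p(\Omega).$$

Here $X_j\subset\mathbb Z^d$, $\#X_j\le A2^{jd}$, $\operatorname{supp}\phi_{j,z}\subset[-A,A]^d$, and the numbers $b_{j,z}=\|\phi_{j,z}\|_{C^r}$ satisfy

$$\|(b_{j,z})_z\|_{\ell^\tau}\le C2^{-j(s-d/\tau)}.\tag{2}$$

The second is the main partial coloring lemma of Lovett and Meka [14], with its tolerance sent to zero by compactness.

**Theorem 2 (Partial coloring).** Let $v_1,\dots,v_J\in\mathbb R^M$ and $\lambda_1,\dots,\lambda_J\ge0$, and suppose that $\sum_je^{-\lambda_j^2/16}\le M/16$. There is an $x\in[-1,1]^M$ with at least $M/2$ coordinates in $\{-1,1\}$ such that $|\langle x,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.

## 3. The Gate Cascade: Direct Estimates, Lower Bounds, and the Additive Refinement

Lemmas 1 and 2 lead to the fitting result of Lemma 3. Lemma 4 multiplies $R$ such fits, and Theorem 3 follows by distributing the units over scales and amplitudes. The lower bounds rest on Lemma 5.

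**Lemma 1 (Sampling with exact constraints).** Let $P\in\mathbb N$ and $1\le K\le P$. Let $h_1,\dots,h_J$ be real random variables with $|h_j|\le1$ and $\mathbb Eh_j^2\le1/K$. There is a probability measure on at most $256P$ sample points whose expectation $\widetilde{\mathbb E}$ satisfies $\widetilde{\mathbb E}h_j=\mathbb Eh_j$ for $j\le P$ and

$$|\widetilde{\mathbb E}h_j-\mathbb Eh_j|\le\frac{C\log(2+j/P)}{\sqrt{KP}}\qquad\text{for all }j.$$

The constant $C$ is absolute.

**Proof of Lemma 1.** The mean of a bounded finite-dimensional random vector lies in the convex hull of its values. We may therefore start from a finitely supported measure with the same means of all $h_j$ and $h_j^2$.

Suppose the current measure has $M>256P$ atoms, with weights $w_i$. The set $I=\{i:w_i\le2/M\}$ has at least $M/2$ elements. Put

$$\lambda_j^2=32\big(\log(256j/M)\big)_+,\qquad y_j^2=\sum_iw_ih_j(i)^2.$$

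Apply Theorem 2 in $\mathbb R^I$. Use the vector $(w_i)$ with threshold zero, and the vectors $(w_ih_j(i))$ and $(w_ih_j(i)^2)$ with threshold $\lambda_j$. This is allowed because

$$1+2\sum_{j\ge1}\min\Big\{1,\Big(\frac M{256j}\Big)^2\Big\}\le1+\frac M{64}\le\frac{\#I}{16}.$$

After changing the sign of $x$ if necessary, at least $M/8$ of its coordinates equal $-1$. Replace $w_i$ by $(1+x_i)w_i$ for $i\in I$. The result is a probability measure with at most $7M/8$ atoms.

The two vectors attached to $h_j$ have norm at most $y_j\sqrt{2/M}$. Thus the means of $h_j$ and $h_j^2$ change by at most $e_jy_j$, where $e_j=\lambda_j\sqrt{2/M}$. In particular, $y_j$ increases by at most $e_j$. For $j\le P$ we have $e_j=0$.

Repeat until at most $256P$ atoms remain. The successive values of $M$ decrease geometrically, so the sum $\Delta_j$ of the $e_j$ over all steps is at most $C(\log(2+j/P)/P)^{1/2}$. Throughout the process, $y_j\le K^{-1/2}+\Delta_j$. The mean of $h_j$ therefore changes in total by at most $\Delta_j(K^{-1/2}+\Delta_j)$. Since $K\le P$, the claim follows. $\square$

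**Lemma 2 (Random ridge representation).** Let $\ell\ge k+1$ and $r\ge\ell+d+2$ be integers, and let $F\in\mathcal F(1,K)$ and $n\ge1$. There are a random smooth function $u$ and a random $\Lambda$-network $v$ with at most $3n$ units such that the following hold.

(i) For all $x$, we have $\mathbb Eu(x)=\mathbb Ev(x)$ and $|F(x)-\mathbb Eu(x)|\le Cn^{-\ell}$.

(ii) For every unit cube $Q$, the random variable

$$V_Q=\|u\|_{C^{\ell+1}(Q)}+n^{k+1}\|u-v\|_{L^\infty(Q)}+n^k\operatorname{Lip}(u-v;Q)$$

satisfies $V_Q\le CK$ and $\mathbb EV_Q^2\le CK$.

(iii) If $d\ge2$, $K=1$ and $X=\{0\}$, then $\mathbb Ev(x)^2\le C\log(2+|x|)/(1+|x|)$.

**Proof of Lemma 2.** Fix a smooth even function $\zeta$ that equals one near zero and is supported in $[-1/2,1/2]$. Define $F_n$ by $\widehat{F_n}(\xi)=\zeta(|\xi|/n)\widehat F(\xi)$. The corresponding kernel is a Schwartz function of integral one whose higher moments vanish. Since $\|F\|_{C^\ell}\le C$, we get $\|F-F_n\|_\infty\le Cn^{-\ell}$.

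For $\omega\in\mathbb S^{d-1}$, define a real function $c_\omega$ by

$$\widehat{c_\omega}(t)=\tfrac12|t|^{d-1}\widehat F(t\omega)\,\frac{\zeta(t/n)}{\widehat\Lambda(t/n)}.$$

With $\Lambda_n=n\Lambda(n\cdot)$, Fourier inversion in polar coordinates gives

$$F_n(x)=\int_{\mathbb S^{d-1}}(c_\omega*\Lambda_n)(\omega\cdot x)\,d\omega.\tag{3}$$

Choose $0\le\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one. Put $c_{\omega,j}=c_\omega\chi(\cdot-j)$ and $a=a(\omega,j)=\|c_{\omega,j}\|_{C^{\ell+1}}$. We claim that

$$Z:=\int_{\mathbb S^{d-1}}\sum_{j\in\mathbb Z}(a+a^2)\,d\omega\le CK.\tag{4}$$

For the quadratic term, the univariate Sobolev inequality and Plancherel's theorem give

$$\int\sum_ja^2\,d\omega\le C\int\|c_\omega\|_{H^{\ell+2}}^2d\omega\le C\int|\xi|^{d-1}(1+|\xi|)^{2\ell+4}|\widehat F(\xi)|^2d\xi\le C\|F\|_{H^r}^2\le CK.$$

For the linear term, first take one bump with $z=0$. Then $\widehat{c_\omega}$ is locally Lipschitz. Both it and its derivative are $O((1+|t|)^{d-1-r})$, uniformly in $\omega$ and $n$. Plancherel's theorem gives $\int(1+t^2)|c_\omega^{(i)}(t)|^2dt\le C$ for $i\le\ell+2$. Moving the bump to $z$ translates $c_\omega$ by $\omega\cdot z$. Hence the quantities $a_z$ belonging to one bump satisfy

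$$\sum_j(1+|j-\omega\cdot z|)^2a_z(\omega,j)^2\le C.\tag{5}$$

The Cauchy–Schwarz inequality gives $\sum_ja_z\le C$. Since $a\le\sum_za_z$, this proves (4).

If $Z=0$, take $u=v=0$. Otherwise draw $(\omega,j)$ from $\{a>0\}$ with density $(a+a^2)/Z$, and independently draw $y$ uniformly from $[0,1)$. Set $h=Zc_{\omega,j}/(a+a^2)$ and

$$u(x)=(h*\Lambda_n)(\omega\cdot x),\qquad v(x)=\sum_{i\in\mathbb Z}h\Big(\frac{i+y}n\Big)\Lambda(n\,\omega\cdot x-i-y).$$

At most $2n+1$ coefficients of $v$ are nonzero. Averaging $v$ over $y$ gives $u$, and $\mathbb Eu=F_n$ by (3). This proves (i).

The function $\widehat\Lambda$ vanishes to order $k+1$ at the nonzero integers. By Poisson summation, the formulas for $u$ and $v$ therefore agree when $h$ is a polynomial of degree at most $k$. Subtract from $h$ its Taylor polynomial of degree $k$ at $\omega\cdot x$. Since $\Lambda$ is Lipschitz and compactly supported, we obtain

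$$|u-v|\le Cn^{-k-1}\|h\|_{C^{k+1}},\qquad |\nabla(u-v)|\le Cn^{-k}\|h\|_{C^{k+1}}\quad\text{a.e.}$$

Also, $\|h\|_{C^{\ell+1}}=Z/(1+a)$, and $u,v$ vanish unless $|\omega\cdot x-j|\le C$. With $x_Q$ the center of $Q$, it follows that

$$V_Q\le\frac{CZ}{1+a}\mathbf 1_{\{|\omega\cdot x_Q-j|\le C\}},\qquad \mathbb EV_Q^2\le CZ\int\sum_{|j-\omega\cdot x_Q|\le C}\frac a{1+a}\,d\omega.\tag{6}$$

Both right sides are at most $CZ$, which proves (ii).

In the situation of (iii), (5) gives $a\le C/(1+|j|)$. Taking $x_Q=x$ in (6), we get

$$\mathbb Ev(x)^2\le C\int_{\mathbb S^{d-1}}\frac{d\omega}{1+|\omega\cdot x|}\le\frac{C\log(2+|x|)}{1+|x|}.\qquad\square$$

**Lemma 3 (Fitting on a sparse set).** For each $0<\varepsilon\le1$ there is an $r=r(\varepsilon,d,k)$ with the following property. Let $F\in\mathcal F(m,K)$, $L,n\ge1$, and $W\ge\max(2,L,n,m^d/K)$. Let $S\subset[0,1]^d$ be covered by at most $AKL$ cubes of the grid $m^{-1}\mathbb Z^d$. Then some shallow $\Lambda$-network $g$ with at most $CKLnW^\varepsilon$ units satisfies

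$$|F-g|\le CL^{-1/2}\ \text{ on }[0,1]^d,\qquad |F-g|\le CL^{-1/2}n^{-k-1}\ \text{ on }S.\tag{7}$$

**Proof of Lemma 3.** Rescale so that the grid cubes have side one. Let $D$ be the union of the grid cubes that meet $[0,m]^d$. There are at most $Cm^d\le CKW$ of them, and we may assume that the cubes covering $S$ are among them. Set

$$H=\lceil W^{\varepsilon/(d+1)}\rceil,\qquad \ell=\lceil(k+2)(d+1)/\varepsilon\rceil,\qquad r=\ell+d+2,\qquad n'=\lceil n\rceil H.$$

Then

$$(n')^{-\ell}\le H^{-\ell}\le W^{-k-2}\le L^{-1/2}n^{-k-1}.\tag{8}$$

Take $u,v$ from Lemma 2 with $n'$ in place of $n$. Let $\Gamma$ consist of the points of $(\ell H)^{-1}\mathbb Z^d$ in the closed cubes covering $S$. Choose an integer $P\ge\#\Gamma$ with $KLH^d\le P\le CKLH^d$.

We now list the variables to which Lemma 1 will be applied. The list starts with $u(x)$ for $x\in\Gamma$. Next consider the finitely many random functions

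$$w=u,\qquad w=\partial^\gamma u\ \ (|\gamma|=\ell),\qquad w=(n')^{k+1}(u-v).$$

On each unit cube $Q$, they satisfy $|w|\le CV_Q$ and $\operatorname{Lip}(w;Q)\le Cn'V_Q$. For $x\in D$, let $x_l$ be obtained by rounding each coordinate down to a multiple of $2^{-l}/n'$. Append to the list the distinct variables $w(x_0)$, which we call level zero. Then, for $l=1,\dots,l_*$ in turn, append the distinct variables

$$2^l\big(w(x_l)-w(x_{l-1})\big).$$

Here $l_*$ is chosen so that $K2^{-l_*}\le L^{-1/2}$.

Each listed variable is bounded by some $CV_Q$. After division by $CK$, all of them satisfy the hypotheses of Lemma 1. Since $n'\le CW^2$, a variable of level $l$ has index at most $P+CKW^{2d+1}2^{ld}$. Under the measure given by Lemma 1, its mean therefore changes by at most

$$C(1+l)(\log W)\sqrt{K/P}\le C(1+l)(\log W)H^{-d/2}L^{-1/2}\le C(1+l)L^{-1/2}.$$

Sum these bounds with weights $2^{-l}$, and use $|w(x)-w(x_{l_*})|\le CK2^{-l_*}$. For each of the functions $w$ we obtain

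$$\sup_D|\widetilde{\mathbb E}w-\mathbb Ew|\le CL^{-1/2}.\tag{9}$$

Put $e=\widetilde{\mathbb E}u-\mathbb Eu$. It vanishes on $\Gamma$. By (9), both $e$ and its derivatives of order $\ell$ are bounded by $CL^{-1/2}$ on $D$. Divide each cube covering $S$ into subcubes of side $1/H$. On such a subcube, $e$ is within $CH^{-\ell}$ of a polynomial of degree less than $\ell$. That polynomial is $O(H^{-\ell})$ at the $(\ell+1)^d$ points of $\Gamma$ in the subcube. By tensor Lagrange interpolation, it is $O(H^{-\ell})$ on the whole subcube. Hence $|e|\le CH^{-\ell}$ on $S$.

Finally, let $g=\widetilde{\mathbb E}v$. This network has at most $768Pn'\le CKLnW^\varepsilon$ units, and

$$F-g=(F-\mathbb Eu)-e+\widetilde{\mathbb E}(u-v).$$

Since $\mathbb E(u-v)=0$, (9) bounds the last term by $CL^{-1/2}n^{-k-1}$. The bounds on $e$, Lemma 2(i) and (8) now give (7). $\square$

**Lemma 4 (Cascade of gates).** Let $\varepsilon$ and $r$ be as in Lemma 3. Let $F\in\mathcal F(m,K)$ with $\kappa:=K/m^d\le1$, and let $n\ge1$ and $1\le L\le\kappa^{-1/R}$. There is a single product $g=g_1\cdots g_R$ of shallow $\Lambda$-networks, with at most $CKLn(n/\kappa)^\varepsilon$ units, such that

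$$\|F-g\|_{L^p([0,1]^d)}\le C\kappa^{1/p}L^{R(1/p-1/2)_+}n^{-k-1}+CL^{-R/2}.\tag{10}$$

If $L=\kappa^{-1/R}$, the last term can be omitted.

**Proof of Lemma 4.** For $0\le j\le R$, put $m_j=mL^{-(R-j)/d}$. Then $1\le m_0\le\dots\le m_R=m$. Let $S_j$ be the set of points of $[0,1]^d$ within $\ell^\infty$-distance $(A+2)/m_j$ of $X/m$. These sets decrease with $j$, and

$$|S_j|\le C\kappa L^{R-j}.\tag{11}$$

For $j\ge1$, the set $S_{j-1}$ is covered by $CKL$ grid cubes of side $1/m_j$. If $L=\kappa^{-1/R}$, we enlarge $S_0$ to $[0,1]^d$. Both properties persist, because then $\kappa L^R=1$ and $m_1^d=KL$.

Let $G_R=F$. For $1\le j<R$, let $G_j$ be the sum of those functions $\chi^{\otimes d}(m_j\cdot-z)$, $z\in\mathbb Z^d$, whose supports meet $\operatorname{supp}F$. These gates equal one on $\operatorname{supp}F$, so $G_1\cdots G_R=F$. Each $G_j$ vanishes on $[0,1]^d\setminus S_j$ and belongs to $\mathcal F(m_j,K)$ with a larger fixed $A$.

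Apply Lemma 3 to $G_j$ and the set $S_{j-1}$, with $W=2n/\kappa$. We obtain networks $g_j$ of the required size with

$$|g_j-G_j|\le CL^{-1/2}\ \text{ on }[0,1]^d,\qquad |g_j-G_j|\le CL^{-1/2}n^{-k-1}\ \text{ on }S_{j-1}.$$

In particular, every $g_j$ is bounded by $C$ on $[0,1]^d$.

On $S_{j-1}\setminus S_j$, the functions $G_j,\dots,G_R$ vanish. There $|g_j|\le CL^{-1/2}n^{-k-1}$ and $|g_i|\le CL^{-1/2}$ for $i>j$. With $b=R-j+1$, this gives

$$|F-g|\le CL^{-b/2}n^{-k-1}\quad\text{on }S_{j-1}\setminus S_j.$$

On $S_R$ all the factors satisfy the sharper estimate, so the same bound holds with $b=1$. By (11), each of these regions contributes at most $C\kappa^{1/p}L^{b(1/p-1/2)}n^{-k-1}$ to the $L^p$ error, where $1\le b\le R$. Outside $S_0$ we have $F=0$ and $|g|\le CL^{-R/2}$. That region is empty when $L=\kappa^{-1/R}$. $\square$

**Theorem 3 (Direct estimate).** Assume (1) and Assumption 1. Let $R\ge2$ and $\alpha<k+1$, and suppose that

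$$\alpha\Big(1-\frac1R-\frac{|1/p-1/2|}{k+1}\Big)>\frac1\tau-\frac1{p_-},\qquad \alpha\Big(1-\frac2{Rp_+}\Big)>\frac1\tau-\frac1p.\tag{12}$$

Then, for every $f\in B^s_{\tau,q}(\Omega)$ and $N\ge1$,

$$E_N^R(f)_p\le CN^{-s/d}\|f\|_{B^s_{\tau,q}(\Omega)}.$$

The bound is attained by a sum of at most $C\log^2(2N)$ products. For $\tau=p$, condition (12) always holds with $R=2$. For $p=2$, it reads $\alpha(1-1/R)>1/\tau-1/2$.

**Proof of Theorem 3.** *Step 1: the cost of one bump sum.* We find $\beta,\mu>0$ and $r$ with

$$\alpha\mu<1,\qquad \eta:=\alpha(1-\beta)-\delta>0,\tag{13}$$

for which the following holds. For every $F\in\mathcal F(m,K)$ with $\kappa=K/m^d\le1$ and every $T\ge1$, one product achieves

$$\text{error at most }C\kappa^{1/p}/T\quad\text{with at most }CK\kappa^{-\beta}T^\mu\text{ units}.\tag{14}$$

If $p\le2$, use Lemma 4 with $L=\kappa^{-1/R}$ and $n^{k+1}=T\kappa^{1/2-1/p}$. The error is as in (14), and $Ln=\kappa^{-\beta_0}T^{\mu_0}$ with

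$$\beta_0=\frac1R+\frac{1/p-1/2}{k+1},\qquad\mu_0=\frac1{k+1}.$$

This pair satisfies (13), by $\alpha<k+1$ and the first inequality in (12).

If $p>2$, use $n^{k+1}=T$ and $L=\min\{(T\kappa^{-1/p})^{2/R},\kappa^{-1/R}\}$. The last term of (10) is either absent or equal to $C\kappa^{1/p}/T$. Bound the minimum defining $L$ by a weighted geometric mean. For every $0\le t\le2/R$, this gives $Ln\le\kappa^{-\beta_0}T^{\mu_0}$ with

$$\beta_0=\frac1R-t\Big(\frac12-\frac1p\Big),\qquad\mu_0=t+\frac1{k+1}.$$

The inequality $\alpha(1-\beta_0)>\delta$ is the first condition in (12) at $t=1/\alpha-1/(k+1)$. It is the second condition at $t=2/R$. Choose $t>0$ slightly below the smaller of these two values. Then $(\beta_0,\mu_0)$ again satisfies (13).

In both cases $n/\kappa\le T\kappa^{-2}$. Thus (14) holds with $\beta=\beta_0+2\varepsilon$ and $\mu=\mu_0+\varepsilon$. Fix $\varepsilon$ so small that (13) is preserved. This also fixes $r$.

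*Step 2: sorting the coefficients.* Let $f$ have quasi-norm at most one, and apply Theorem 1. At level $j$, order the terms by decreasing $b_{j,z}$. For $1\le i\le jd$, collect into one block the terms whose ranks lie in $[2^{jd-i},2^{jd-i+1})$. The remaining terms form the block $i=0$. By (2),

$$f=\sum_{j\ge0}\sum_{i=0}^{jd}a_{j,i}F_{j,i},\qquad F_{j,i}\in\mathcal F(2^j,2^{jd-i}),\qquad a_{j,i}=C2^{-js+i/\tau}.$$

The block $(j,i)$ has $\kappa=2^{-i}$. Put $B_{j,i}=K\kappa^{-\beta}=2^{jd-i(1-\beta)}\ge1$. Then

$$a_{j,i}\kappa^{1/p}=C2^{-i\eta}B_{j,i}^{-\alpha}.\tag{15}$$

*Step 3: allocating the units.* Put $N_i=N2^{-i\eta/(2\alpha)}$ and fix $\rho$ with $\alpha<\rho<1/\mu$. Discard the blocks with $B_{j,i}>N_i$. To each of the others, apply (14) with $T=(N_i/B_{j,i})^\rho$.

For fixed $i$, the numbers $B_{j,i}$ grow geometrically in $j$. The number of units spent on this $i$ is therefore at most

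$$CN_i\sum_{j:\,B_{j,i}\le N_i}(B_{j,i}/N_i)^{1-\rho\mu}\le CN_i.$$

By (15), the corresponding error is at most

$$C2^{-i\eta}\Big(N_i^{-\rho}\sum_{j:\,B_{j,i}\le N_i}B_{j,i}^{\rho-\alpha}+\sum_{j:\,B_{j,i}>N_i}B_{j,i}^{-\alpha}\Big)\le C2^{-i\eta}N_i^{-\alpha}=C2^{-i\eta/2}N^{-\alpha}.$$

Summing over $i$ gives error $CN^{-\alpha}$ with $CN$ units. A retained block has $1\le B_{j,i}\le N_i$. This forces $i,j\le C\log(2N)$ and so bounds the number of products. The estimates on error and size hold for every real $N>0$, so we may replace $N$ by $N/C$. $\square$

We turn to lower bounds, for which Assumption 1 is not needed. Let $B$ be the unit ball of $\mathbb R^d$. Fix an even function $0\le\varphi\in C_c^\infty((-1/2,1/2)^d)$ with $\|\varphi\|_2=1$. Put $\psi=\varphi*\varphi$ and $\psi_m=m^d\psi(m\cdot)$.

**Lemma 5 (A peak forces $L^2$ mass).** Let $R<d$ and $\varepsilon>0$. Let $g=\sum_{i=1}^PG_i\circ\pi_i$, where each $\pi_i$ is an orthogonal projection of rank $R$ and each $G_i$ is Borel and locally bounded. For all $m\ge m_0(d)$,

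$$\Big|\int g\,\psi_m\Big|\le C\big(Pm^{R(1+\varepsilon)}\big)^{1/2}\|g\|_{L^2(2B)},$$

with $C$ independent of $P$, $m$ and $g$.

**Proof of Lemma 5.** Define $\mathcal Tu(x)=\int_Bg(x-y)u(y)\,dy$ on $L^2(B)$. Its Hilbert–Schmidt norm is at most $|B|^{1/2}\|g\|_{L^2(2B)}$. Let $\Pi$ be the orthogonal projection of $L^2(B)$ onto the polynomials of degree at most $n=\lceil m^{1+\varepsilon}\rceil$.

Integrate such a polynomial over the slice $B\cap\pi_i^{-1}(y)$. The result is $(1-|y|^2)^{(d-R)/2}$ times a polynomial of degree at most $n$ in the $R$ variables $y$, as one checks on monomials. The contribution of $G_i\circ\pi_i$ to $\mathcal Tu$ depends only on these slice integrals. Hence

$$\operatorname{rank}(\mathcal T\Pi)\le P\binom{n+R}R.$$

The trace norm of $\mathcal T\Pi$ is therefore at most $C(Pn^R)^{1/2}\|g\|_{L^2(2B)}$.

Consider the functions $u_z=m^{d/2}\varphi(m\cdot-z)$, $z\in\mathbb Z^d$, that are supported in $B$. They are orthonormal, and their number is comparable to $m^d$. Each satisfies $\langle\mathcal Tu_z,u_z\rangle=m^{-d}\int g\psi_m$. Jackson's theorem gives $\|u_z-\Pi u_z\|_2\le C_\ell m^{d/2}(m/n)^\ell$ for every $\ell$, and this is at most $Cm^{-d}$ for large $\ell$. Consequently,

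$$c\Big|\int g\psi_m\Big|\le\Big|\sum_z\langle\mathcal T\Pi u_z,u_z\rangle\Big|+C\|\mathcal T\|\le C(Pn^R)^{1/2}\|g\|_{L^2(2B)}.\qquad\square$$

**Theorem 4 (Lower bound for every activation).** Assume (1). Let $\sigma$ be Borel and locally bounded, let $R\ge1$, and suppose that

$$\theta:=\frac{2d}{Rp_+}-1>0.$$

For every $\varepsilon>0$ there is a $c>0$ such that

$$\mathcal E_N^R\ge cN^{-(s-d\delta)/\theta-\varepsilon},\qquad N\ge1.\tag{16}$$

In particular, the bound $\mathcal E_N^R=O(N^{-s/d})$ requires

$$\alpha\Big(1-\frac2{Rp_+}+\frac1d\Big)\ge\frac1\tau-\frac1p.\tag{17}$$

**Proof of Theorem 4.** After an affine change of variables, $3B\subset\Omega$. The condition $\theta>0$ implies $R<d$. Multiplying out the products writes any $g\in\mathcal P_N^R$ as a sum of at most $N^R$ functions, each depending on at most $R$ linear forms. The same is true of $\widetilde g=g*\psi_m$.

Let $f_m=\psi(m\cdot)$ with $m$ large, and suppose that $\|f_m-g\|_{L^p(\Omega)}\le c_0m^{-d/p}$. The integral $\int f_m(\psi_m*\psi_m)$ is a positive constant independent of $m$. Also, $\|\psi_m*\psi_m\|_{p'}\le Cm^{d/p}$, where $1/p+1/p'=1$. For a small fixed $c_0$, Hölder's inequality therefore gives

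$$\int\widetilde g\,\psi_m=\int g\,(\psi_m*\psi_m)\ge c.$$

On the other hand, $\|g\|_{L^p(\Omega)}\le Cm^{-d/p}$. By the inequalities of Young and Hölder, $\|\widetilde g\|_{L^2(2B)}\le Cm^{-d/p_+}$. For $0<\varepsilon'<\theta$, Lemma 5 now yields

$$1\le C(Nm^{1+\varepsilon'})^{R/2}m^{-d/p_+},\qquad\text{that is,}\qquad N\ge cm^{\theta-\varepsilon'}.$$

Take $m=C_1N^{1/(\theta-\varepsilon')}$ with $C_1$ large enough to contradict this. Then $E_N^R(f_m)_p\ge c_0m^{-d/p}$. Since (1) implies $s>d(1/\tau-1)_+$, the standard dilation estimate [21] (§ 3.4.1) gives $\|f_m\|_{B^s_{\tau,q}}\le Cm^{s-d/\tau}$. Hence $\mathcal E_N^R\ge cm^{-(s-d\delta)}$, and a small $\varepsilon'$ gives (16). The rate $N^{-\alpha}$ thus requires $d(\alpha-\delta)\ge\alpha\theta$, which is (17). $\square$

**Corollary 1 (The dimension-free number of factors).** Fix $p,\tau,q$ and $\alpha>\max(\delta,0)$. Let $s=\alpha d$ and put

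$$R_*=\max\Big\{\frac{\alpha}{\alpha-1/\tau+1/p_-},\ \frac{2\alpha/p_+}{\alpha-1/\tau+1/p}\Big\}.$$

(i) Let $R\ge2$ and $R>R_*$. There is a $k_0$, independent of $d$, such that $\mathrm{ReLU}^k$ with $k\ge k_0$ gives $\mathcal E_N^R=O(N^{-\alpha})$ in every dimension. If $p=2$, every $k\ge1$ with $k+1>\alpha$ is admissible.

(ii) Let $1\le R<R_*$. There is an $\alpha'<\alpha$ such that, in all sufficiently large dimensions, every locally bounded Borel activation has $\mathcal E_N^R\ge cN^{-\alpha'}$.

**Proof of Corollary 1.** The condition $R>R_*$ is (12) with the term containing $k$ deleted. That term tends to zero as $k\to\infty$ and vanishes for $p=2$. This proves (i).

For (ii), suppose first that $R$ is below the second entry of the maximum. Then $p<\infty$, and as $d\to\infty$,

$$\frac{s-d\delta}\theta\longrightarrow\frac{Rp_+(\alpha-\delta)}2<\alpha.$$

So Theorem 4 applies. If $R$ is below the first entry, use the same argument in $L^{p_-}(\Omega)$, whose norm is at most a constant times the $L^p(\Omega)$ norm. $\square$

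Near the embedding line, the exponent of Theorem 4 is exact in $L^2$ for each fixed dimension.

**Theorem 5 (Exact exponent near the embedding line).** Assume (1) and Assumption 1. Let $p=2$, $\tau<2$ and $1\le R<d$, and suppose that

$$\lambda:=\frac{R(s-d\delta)}{d-R}\le\min\{\delta,1/2\}.$$

Then $\mathcal E_N^R=N^{-\lambda+o(1)}$ as $N\to\infty$.

**Proof of Theorem 5.** Here $\theta=d/R-1$ and $s-d\delta=\theta\lambda$, so Theorem 4 gives the lower bound. For the upper bound, let $N\ge2$, fix $\varepsilon>0$, and put $n=N^\varepsilon$. We take $\ell$ in Lemma 2 large enough, depending on $\varepsilon$ and the fixed parameters.

First consider one bump $\phi$ at unit scale. Let $m\ge1$, and let $L$ be an integer with $m^\theta\le L\le2N$. Write $\phi=\phi G^{R-1}$, where $G$ is a fixed smooth cutoff equal to one on $[-A,A]^d$. Independently for each of the $R$ factors, replace the factor by the average of $L$ independent copies of its network $v$ from Lemma 2. The resulting product has $O(Ln)$ units, and its mean is uniformly within $Cn^{-\ell}$ of $\phi$.

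On $\operatorname{supp}G$, the variance of this product is at most $C/L$. Elsewhere in a ball $|x|\le Cm$, each factor has mean $O(n^{-\ell})$, and $n^{-2\ell}\le C/(Lm)$. By Lemma 2(iii), the variance of the product there is at most $C\big(\log N/(L(1+|x|))\big)^R$. The integral of the variance over the ball is thus at most

$$C(\log N)^R\big(L^{-1}+m^{d-R}L^{-R}\big)\le C(\log N)^R\,m^\theta/L.\tag{18}$$

Now expand $f$ from the unit ball by Theorem 1, and write $m=2^j$. Define $t$ by $1/t=1/2+\lambda$, so that $\max(\tau,1)\le t<2$. By (2), we can write

$$m^{-d/2}b_{j,z}=Cm^{-\theta\lambda}c_z,\qquad c_z\ge0,\qquad\sum_zc_z^t\le1.$$

Discarding all levels with $m^\theta>N$ costs at most $CN^{-\lambda}$ in $L^2$. At each remaining level put $K=N/m^\theta$, and discard the terms with $c_z^t<1/K$. Their $c_z^2$ sum to at most $K^{1-2/t}=K^{-2\lambda}$. By bounded overlap, they also cost at most $CN^{-\lambda}$.

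Replace each of the other terms, independently, by a rescaled random product as above with $L_z=\lceil Nc_z^t\rceil$. Then $L_z\ge m^\theta$ and $\sum_zL_z\le2N$. Since $t\ge1$, the retained terms satisfy

$$\sum_zc_z^2\frac{m^\theta}{L_z}\le\frac1K\sum_zc_z^t\,c_z^{2-2t}\le K^{1-2/t}=K^{-2\lambda}.$$

By (18), the integrated variance at this level is at most $C(\log N)^RN^{-2\lambda}$. The total bias is uniformly at most $CNm^{d/2}n^{-\ell}$, which is $O(N^{-\lambda})$ for large $\ell$.

Choose a good realization at each of the $O(\log N)$ levels. The error is at most $C(\log N)^{1+R/2}N^{-\lambda}$, with $CN^{1+\varepsilon}\log N$ units. Since $\varepsilon$ was arbitrary, the theorem follows. $\square$

**Corollary 2 (Effective-dimension refinement).** Let $\Omega\subset\mathbb R^d$ be a box. Theorems 3–5 and Corollary 1 hold for $\mathcal S^s_{d_0}(\Omega)$ in place of $B^s_{\tau,q}(\Omega)$, with $d_0$ in place of $d$ in (1) and in all other hypotheses and exponents. The ambient dimension affects only the constants.

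**Proof of Corollary 2.** For the upper bounds, take a nearly optimal decomposition of $f$ and give each component $\lfloor N/\binom d{d_0}\rfloor$ units. A product network in $x_I$ is a product network in $x$ with the same size and the same number of factors. Bounded values of $N$ are covered by the zero approximant.

For the lower bounds, take $f(x)=f_I(x_I)$ and any $g\in\mathcal P_N^R$. By Fubini's theorem, the other coordinates can be fixed so that the $L^p(\Omega_I)$ error is at most $C\|f-g\|_{L^p(\Omega)}$. Fixing them changes only the biases of $g$. The lower bounds in dimension $d_0$ therefore apply. $\square$

## 4. Worked Examples: Decay Rates and Numbers of Factors

Take $\sigma=\mathrm{ReLU}$, targets in $B^s_{1,q}(\Omega)$, and error in $L^2(\Omega)$. Then $R_*=\alpha/(\alpha-1/2)$, and Theorem 3 applies for $1/2<\alpha<2$ and $R>R_*$. Table 1 lists three cases. The column for linear methods is classical. The last three columns follow from Theorems 3 and 4, and no numerical experiment is involved.

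**Table 1.** The least number of factors that gives the rate $N^{-\alpha}$ on $B^{\alpha d}_{1,q}$ in $L^2$.

| $\alpha=s/d$ | Exponent of linear methods | Factors that suffice for every $d$ | Upper bound on the exponent with one factor fewer | Dimensions in which the count is proved minimal |
|---|---|---|---|---|
| $3/2$ | $1$ | $2$ | $d/(d-1)$ | $d\ge4$ |
| $5/6$ | $1/3$ | $3$ | $2d/(3(d-2))$ | $d\ge11$ |
| $7/10$ | $1/5$ | $4$ | $3d/(5(d-3))$ | $d\ge22$ |

In the first row, no shallow network in high dimension has an exponent appreciably better than that of linear approximation, whatever its locally bounded activation. Arranging the same number of ReLU units into $O(\log^2N)$ products of two networks gives the full wavelet rate $N^{-3/2}$. By Corollary 2, the last three columns also hold for additive classes, with $d_0$ in place of $d$.
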